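# On the List Replicability of Learning Distributions with Small Local Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is list replicable if, for each data distribution, its output almost always falls in a short list determined by that distribution. We bound the list size needed for density estimation in total variation distance. Suppose every small ball in a class can be covered by $2^D$ balls of half the radius. We show that any proper agnostic learner for the class can be made list replicable with lists of size $O(D\log D)$. The sample overhead is polynomial, and the approximation factor is nearly preserved up to a constant level of misspecification. The class may be unbounded, and nothing is assumed at scales much finer than the target accuracy. Direct rounding gives lists of size $2^{O(D)}$, and size $\Omega(D)$ can be necessary. For selection among $m$ hypotheses, the optimal list size is $\Theta(\log m)$ at every fixed approximation factor above the statistical threshold. Finally, we give a class that is learnable, and hence privately learnable, but not list replicable with any list size.

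## 1 Introduction

If many analysts each estimate the same density from their own samples, how many different answers must they obtain? One answer is usually too much to hope for. As the data distribution moves continuously, the preferred output has to change somewhere, and near such a point it depends on the sample. The natural goal is therefore a short list.

This goal was formalized as *list replicability* by Chase, Moran, and Yehudayoff [CMY23] and by Dixon, Pavan, Vander Woude, and Vinodchandran [DPVV23]. Unlike the replicability of [ILPS22], it uses no shared randomness. It is closely tied to *global stability*, which asks that one accurate output appear with noticeable probability. In binary classification, global stability characterizes private learnability [ALMM19, BLM20]. It also governs how many shared random bits a replicable algorithm needs [HM25].

List sizes are understood for estimating a vector: $d$ coin biases require lists of size exactly $d+1$ [DPVV23]. A general class of distributions, however, comes with no coordinates to round. Its usual measure of dimension is metric, namely the logarithm $D$ of the number of balls needed to cover a ball of twice their radius. Rounding a learner's output to a cover gives lists of size $2^{O(D)}$. For $m$ arbitrary hypotheses, this is no better than the trivial bound $m$. We are not aware of a better general bound in the agnostic setting. This raises the question of whether the list size should be closer to $D$ or to $2^D$.

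### 1.1 Results and Techniques

We show that it is nearly linear in $D$. Below, $\mathrm{OPT}$ is the total variation distance from the data distribution to the class.

**Theorem 1.1** (Informal version of Theorem 4.2). *Fix constants $\gamma,r_0>0$. Suppose that for every $r\in[\alpha/2,r_0]$, each ball of radius $r$ in $\mathcal H$ is covered by $2^D$ balls of radius $r/2$. A proper learner with error $\eta=C\cdot\mathrm{OPT}+\alpha$ can be converted into a list replicable learner with list size $O(D\log D)$. The new learner makes $\tilde O(D^3+\log^2(1/\alpha))$ calls to the old one. Its error is at most $(1+\gamma)\eta+\alpha$ whenever $\eta\le r_0/288$.*

Since $r_0$ may be small, the class need not have a finite cover. For example, the theorem applies to every family of $d$-dimensional Gaussians, with no bounds on the parameters. For finite classes we remove the factor $\log D$.

**Theorem 1.2** (Informal version of Theorem 5.1). *Given $m$ hypotheses and $\mathrm{poly}(\log m,1/\alpha,1/\gamma)$ samples, one can achieve error $(2+\gamma)\mathrm{OPT}+\alpha$ with list size $O(\gamma^{-2}\log m)$. If the output must be one of the hypotheses, the same holds with $3+\gamma$ in place of $2+\gamma$.*

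The constants 2 and 3 cannot be lowered even without replicability [BKM19].

Both proofs use the fact that total variation distance is a squared Hilbert distance. Individual runs of a learner may scatter, but their average in the Hilbert space concentrates around a point determined by the data distribution. We must then round this average so that nearby points receive few distinct values. The difficulty is that the possible averages fill convex hulls whose dimension can be exponential in $D$. We prove Theorem 1.1 in two steps.

1. **Flattening.** We move the average a short distance by a sequence of entropy-regularized proximal steps. Each step maps *any* ball, however small, into a bounded number of balls of half the radius. After $O(\log D)$ steps, the possible positions have small covers even at resolution $1/\mathrm{poly}(D)$.
2. **Rounding.** We assign the flattened point to a nearby site using random offsets. The fine covers let us bound the number of near-ties throughout one neighbourhood. The local lemma then handles all neighbourhoods at once.

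The flattening step is the main new ingredient.

#### 1.1.1 Comparison with Lower Bounds

For every constant approximation factor, selection among $m$ hypotheses requires list size $\Omega(\log m)$, regardless of the sample size (Theorem 6.2). Thus Theorem 1.2 is tight for each fixed $\gamma$. Since $m$ hypotheses have $D\le\log_2m$, Theorem 1.1 is tight in the worst case up to the factor $\log D$. We do not know whether that factor is needed.

One might hope to replace $D$ by the sample complexity of the class. This is impossible.

**Theorem 1.3** (Informal version of Theorem 6.3). *There is a class that is learnable to every accuracy $\alpha$ from $O(1/\alpha)$ samples, but has no globally stable learner with error below $1/2$.*

Every learnable distribution class is learnable under approximate differential privacy [AAB+26]. Hence the equivalence between privacy and global stability fails for distribution learning.

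#### 1.1.2 Additional Related Work

Afzali, Ashtiani, and Liaw [AAL25] use a related notion, list global stability, to learn Gaussian mixtures privately. Their application tolerates exponentially long lists. Topological lower bounds on list size appear in [CMY23, DPVV23, CCMY24], and ours follow the same approach. A separation between privacy and list replicability for partial concept classes is given in [BHH+25].

Locally small covers were used for private learning in [BKSW19]. We obtain them from covers of individual balls by the maximal packing argument of Aden-Ali, Ashtiani, and Kamath [AAK21].

Doubling metric spaces have covers and partitions of low multiplicity [LR15, Fil20]. These already give short lists if the class has dimension $D$ down to scale $\alpha/\mathrm{poly}(D)$ and can be learned to that finer accuracy. An agnostic learner cannot reduce its error below $\mathrm{OPT}$, so this route loses a factor polynomial in $D$ in the approximation guarantee. The local dimension reduction of [BRS11] similarly needs control of neighbourhoods larger than the working scale by a dimension-dependent factor.

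For compact subsets of Hilbert space, Cohen, DeVore, Petrova, and Wojtaszczyk [CDPW22] construct Lipschitz encodings whose dimension is the logarithm of a global covering number. This is the closest precedent we know for Theorem 1.2, which uses the terminal embeddings of [NN19].

Several other tools are borrowed. Exponential offsets are from [MPVX15], and combining random partitions with the local lemma follows [GKL03, Fil20]. Shifted entropy regularizers are used in online algorithms [BCN14]. The monotonicity estimates for proximal steps are standard in the study of gradient flows [AGS08].

## 2 Preliminaries

### 2.1 Notation

In a real Hilbert space, $B(x,\rho)$ is the closed ball of radius $\rho$ around $x$. For a finite set $S$, let $\Delta(S)$ be the set of probability vectors on $S$. If $S$ lies in a Hilbert space and $w\in\Delta(S)$, we write
$$\bar w=\sum_cw_c\,c,\qquad \mathrm{Var}(w)=\sum_cw_c\|c-\bar w\|^2 .$$

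### 2.2 Distribution Learning

Let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For a data distribution $P$ and a class $\mathcal H$, let $\mathrm{OPT}=\inf_{H\in\mathcal H}\mathrm{TV}(P,H)$. To avoid measurability issues, we assume that $\mathcal H$ is separable in $\mathrm{TV}$. This holds for every class of densities on $\mathbb R^d$.

**Definition 2.1.** A *$C$-agnostic learner* with sample complexity $n(\alpha,\beta)$ takes $n(\alpha,\beta)$ samples from any $P$. With probability at least $1-\beta$, it outputs a distribution within $C\cdot\mathrm{OPT}+\alpha$ of $P$. It is *proper* if its output always lies in $\mathcal H$.

**Definition 2.2.** A *$\xi$-cover* of $\mathcal H$ is a set that contains a distribution within $\xi$ of each member of $\mathcal H$. A set is *$(k,\rho)$-locally small* if each of its members has at most $k$ members within distance $\rho$.

**Definition 2.3.** The class $\mathcal H$ has *local dimension* at most $D$ on $[a,b]$ if the following holds for all $\rho\in[a,b]$ and $H\in\mathcal H$. The set $\{H'\in\mathcal H:\mathrm{TV}(H,H')\le\rho\}$ has a $\rho/2$-cover consisting of at most $2^D$ members of $\mathcal H$.

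**Lemma 2.4** (cf. [AAK21]). *Let $\xi\le\rho$, and suppose $\mathcal H$ has local dimension at most $D$ on $[\xi/2,\rho]$. Then $\mathcal H$ contains a $(k,\rho)$-locally small $\xi$-cover of itself, with $k=2^{D\lceil\log_2(2\rho/\xi)\rceil}$.*

*Proof.* Take a maximal subset of $\mathcal H$ with pairwise distances greater than $\xi$. By maximality it is a $\xi$-cover. Applying Definition 2.3 repeatedly covers any ball of radius $\rho$ by $k$ balls of radius at most $\xi/2$. Each of these contains at most one point of the subset. ∎

The next fact goes back to Schoenberg [Sch38].

**Lemma 2.5.** *There is a map $\phi$ from the distributions on a given domain to a Hilbert space such that $\|\phi(P)-\phi(Q)\|^2=\mathrm{TV}(P,Q)$.*

*Proof.* Any finitely many distributions have densities with respect to a common measure $\mu$. For two of them,
$$1-\mathrm{TV}(P,Q)=\int\!\!\int_0^\infty \mathbf 1\{t\le p(x)\}\,\mathbf 1\{t\le q(x)\}\,dt\,d\mu(x).$$
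So $(1-\mathrm{TV})/2$ is a positive semidefinite kernel. Let $\phi$ be its feature map. ∎

For a finitely supported probability vector $w$ on distributions, we define $\bar w$ and $\mathrm{Var}(w)$ through $\phi$. Convexity and the bias–variance identity give, for every $P$,
$$\mathrm{TV}\Big(\sum_Hw_HH,\;P\Big)\le\sum_Hw_H\,\mathrm{TV}(H,P)=\|\bar w-\phi(P)\|^2+\mathrm{Var}(w).\tag{1}$$

### 2.3 List Replicability

**Definition 2.6** ([CMY23, DPVV23]). An algorithm is *$(L,\beta)$-list replicable* if for every $P$ there is a set $\mathcal L(P)$ of at most $L$ outputs such that, on samples from $P$, the output lies in $\mathcal L(P)$ with probability at least $1-\beta$. Its *error* at $P$ is $\max_{G\in\mathcal L(P)}\mathrm{TV}(G,P)$.

**Definition 2.7** (cf. [BLM20]). An algorithm is *$\rho$-globally stable with error below $\epsilon$* on a family of distributions if, for every $P$ in the family, some $G$ with $\mathrm{TV}(G,P)<\epsilon$ is output with probability at least $\rho$.

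An $(L,\beta)$-list replicable algorithm with error below $\epsilon$ is globally stable with $\rho=(1-\beta)/L$.

## 3 Rounding to Locally Small Sets

This section proves the geometric statement behind Theorem 1.1. Its hypothesis concerns a single scale, and the ambient dimension is unrestricted.

**Theorem 3.1.** *Let $k\ge7$, $\ell=\ln(1+k)$ and $\tau=\ell^{-3/2}/60$. Let $\mathcal S$ be a subset of a Hilbert space with $|\mathcal S\cap B(a,60)|\le k$ for all $a\in\mathcal S$. Put $\mathcal K=\bigcup_{a\in\mathcal S}B(a,1)$. There is a map $\mathrm{round}:\mathcal K\to\mathcal S$ such that for every $x\in\mathcal K$:*

1. *$\|\mathrm{round}(x)-x\|\le14$;*
2. *$\mathrm{round}$ takes $O(\ell\log\ell)$ values on $\mathcal K\cap B(x,\tau)$.*

We call the elements of $\mathcal S$ *sites*.

### 3.1 A Proximal Step That Shrinks Balls

Define
$$h(u)=\frac1\ell\int_0^u\ln(1+kv)\,dv .$$
On $[0,1]$ this function is strictly convex, with $h(0)=0$ and $0\le h'\le1$. Fix a finite set $S$ of sites. For $q\ge1$ and any point $x$, let $w$ be the unique minimizer over $\Delta(S)$ of
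$$q\|\bar w-x\|^2+\sum_cw_c\|c-x\|^2+\sum_ch(w_c),\tag{2}$$
and define $\Pi_q^S(x)=\bar w$.

Set $z=x+q(x-\bar w)$. Up to a term independent of $c$, the derivative of (2) in $w_c$ is $\|c-z\|^2+h'(w_c)$. Optimality therefore gives
$$\sum_c(v_c-w_c)\big(\|c-z\|^2+h'(w_c)\big)\ge0\qquad\text{for all }v\in\Delta(S).\tag{3}$$
Call a pair $(w,z)$ *balanced* if it satisfies (3). This notion does not involve $q$.

We use two consequences of (3). First, moving mass from $c$ to $c'$ and using $0\le h'\le1$ shows that
$$w_c>0\quad\Longrightarrow\quad\|c-z\|\le\|c'-z\|+1\ \text{ for all }c'\in S.\tag{4}$$
Second, let $(w,z)$ and $(w',z')$ be balanced. Apply (3) to each pair with the other's weights as $v$, and add. This gives
$$0\le J(w,w'):=\sum_c(w'_c-w_c)\big(h'(w'_c)-h'(w_c)\big)\le2\langle\bar w'-\bar w,\;z'-z\rangle.\tag{5}$$

**Lemma 3.2.** *Suppose $|S|\le k$ and $S$ has diameter at most 60. Then $\Pi_q^S$ is $(1+1/q)$-Lipschitz. Moreover, for every $x$ and every $\rho>0$, the image $\Pi_q^S(B(x,\rho))$ is covered by $\exp(O(q\ell))$ balls of radius $\rho/2$.*

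*Proof.* Let $w,w'$ be the minimizers for $x,x'$. Put $a=\|x'-x\|$ and $b=\|\bar w'-\bar w\|$. Since $z'-z=(q+1)(x'-x)-q(\bar w'-\bar w)$, inequality (5) gives
$$0\le J(w,w')\le2(q+1)ab-2qb^2 .$$
Hence $b\le(1+1/q)a$. Maximizing the right side over $b$ also gives
$$J(w,w')\le\frac{(q+1)^2}{2q}a^2\le2qa^2 .$$

We now express $J$ as a divergence. Let $M=1+|S|/k\in[1,2]$, and define probability vectors $\pi_c=(w_c+1/k)/M$ and $\pi'_c=(w'_c+1/k)/M$. Then
$$J(w,w')=\frac M\ell\big(\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')\big),\qquad \bar w'-\bar w=M(\bar\pi'-\bar\pi).$$
So $\mathrm{KL}(\pi'\|\pi)\le2q\ell\rho^2$ for every $x'\in B(x,\rho)$.

Let $g$ be a standard Gaussian vector in the span of $S$. For $t>0$, Fact A.1 gives
$$t\langle g,\bar\pi'-\bar\pi\rangle\le2q\ell\rho^2+\ln\sum_c\pi_c\,e^{t\langle g,c-\bar\pi\rangle}.$$
The right side does not depend on $x'$. By Jensen's inequality and $\|c-\bar\pi\|\le60$, its expectation is at most $2q\ell\rho^2+60^2t^2/2$. Optimizing over $t$ and using $M\le2$, we obtain
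$$\mathbb E\sup_{x'\in B(x,\rho)}\langle g,\bar w'-\bar w\rangle\le240\,\rho\sqrt{q\ell}.$$
Sudakov's inequality (Fact A.2) at radius $\rho/2$ completes the proof. ∎

The covering bound does not depend on $\rho$, so it can be iterated.

### 3.2 From Proximal Steps to a Global Flattening Map

We compose many proximal steps. The next lemma shows that the total movement stays bounded and that only nearby sites ever receive weight. As a result, the maps defined in different neighbourhoods agree on their overlaps.

**Lemma 3.3.** *For every integer $p\ge1$, there is a map $F$ on $\mathcal K$ with $\|F(x)-x\|\le6$ such that, for every site $a$:*

1. *$F$ is 6-Lipschitz on $\mathcal K\cap B(a,2)$;*
2. *$F(B(a,1))$ is covered by $\exp(O(p^2\ell))$ balls of radius $2^{-p}$.*

*Proof.* Let $x_0\in\mathcal K$, and let $c_0$ be a site within distance 1 of it. Let $S$ be any finite set of sites containing $S_0=\mathcal S\cap B(x_0,27)$. Define
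$$x_1=\Pi_1^S(x_0),\qquad x_{i+1}=\Pi_p^S(x_i)\quad(1\le i\le p).$$
Let $(w_i,z_i)$ be the balanced pair that produces $x_i$, and let $s_i=\|z_i-x_i\|$.

In the first step, the objective (2) is at most 3 at the point mass on $c_0$. By Jensen's inequality, its minimum is at least $2\|x_1-x_0\|^2$. Therefore $\|x_1-x_0\|\le5/4$ and $s_1=2\|x_1-x_0\|\le5/2$.

For the later steps, apply (5) to two consecutive pairs. Since $z_{i+1}=x_i-p(x_{i+1}-x_i)$,
$$0\le\langle x_{i+1}-x_i,\;x_i-z_i\rangle-p\|x_{i+1}-x_i\|^2 .$$
It follows that
$$\|x_{i+1}-x_i\|\le s_i/p,\qquad s_{i+1}=(p+1)\|x_{i+1}-x_i\|\le(1+1/p)s_i .$$
Summing a geometric series, we get for all $1\le i\le p+1$ that
$$s_i\le\tfrac52e<6.8,\qquad\|x_i-x_0\|\le\tfrac54+\tfrac52(e-1)<5.6 .$$
In particular $\|z_i-x_0\|<12.4$. By (4) with $c'=c_0$, every site $c$ in the support of $w_i$ satisfies
$$\|c-x_0\|\le2\|z_i-x_0\|+2<27 .$$

Thus every $w_i$ is supported in $S_0$. Because $h(0)=0$, it also minimizes the corresponding objective over $\Delta(S_0)$. By induction on $i$, the iterates do not depend on the choice of $S$. We define $F(x_0)=x_{p+1}$.

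Now fix a site $a$. The single set $S_a=\mathcal S\cap B(a,30)$ is a valid choice of $S$ for all $x_0\in\mathcal K\cap B(a,2)$, and it satisfies the hypotheses of Lemma 3.2. The Lipschitz constant of the composition is at most $2(1+1/p)^p<6$. Applying the covering bound once per step proves the second claim. ∎

### 3.3 Breaking Ties Everywhere

*Proof of Theorem 3.1.* Take $F$ from Lemma 3.3 with $p=\lceil\log_2(1/\tau)\rceil=O(\log\ell)$. Given offsets $(\zeta_c)_{c\in\mathcal S}$, define the *score* of a site $c$ at a point $y$ to be $\zeta_c-\|y-c\|$.

For a site $a$, keep the notation $S_a=\mathcal S\cap B(a,30)$. Let $E_a$ be the event that at least one of the following holds:

- some $c\in S_a$ has $\zeta_c>1$;
- for some $y\in F(B(a,1))$, more than $L$ sites of $S_a$ have a score at $y$ strictly greater than the best score in $S_a$ minus $13\tau$.

Draw the offsets independently from the exponential distribution with rate $4\ell$. The first case has probability at most $ke^{-4\ell}\le1/(16k)$.

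For the second case, cover $F(B(a,1))$ by $\exp(O(p^2\ell))$ balls of radius $\tau$. If this case occurs, then at the center of one of these balls, more than $L$ scores are within $15\tau$ of the best. By Lemma A.4 and a union bound, the probability of this is at most
$$\exp(O(p^2\ell))\,(60\ell\tau)^L=\exp(O(p^2\ell))\,\ell^{-L/2}.$$
This is at most $1/(16k)$ for some $L=O(\ell\log\ell)$. Hence $\Pr[E_a]\le1/(8k)$.

The event $E_a$ depends only on the offsets in $S_a$. It is therefore independent of the collection of all $E_{a'}$ with $\|a-a'\|>60$, which leaves at most $k-1$ other events. By the local lemma (Fact A.3), any finitely many of the events can be avoided simultaneously. After setting unused offsets to zero, the avoiding assignment lies in $[0,1]^{\mathcal S}$. Each $E_a$ is an open subset of this compact product space. So some assignment in $[0,1]^{\mathcal S}$ avoids all the events, and we fix one.

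Let $\mathrm{round}(x)$ be a site of maximum score at $F(x)$, with ties broken by a fixed ordering. Some site is within distance 7 of $F(x)$, so only the finitely many sites within distance 8 can compete. The maximum is therefore attained, and $\|\mathrm{round}(x)-x\|\le14$.

Finally, let $x\in B(a,1)$ and $x'\in\mathcal K\cap B(x,\tau)$. Then $\mathrm{round}(x')\in S_a$ and $\|F(x')-F(x)\|\le6\tau$. So the score of $\mathrm{round}(x')$ at $F(x)$ is within $12\tau$ of the best score in $S_a$. Since $E_a$ does not occur, at most $L$ sites have this property. ∎

## 4 From Agnostic Learners to Short Lists

### 4.1 Aggregating at a Known Scale

We first treat the case where the outputs to be combined are within a known distance of one another. To keep the loss in accuracy small, we round to averages of cover elements.

**Lemma 4.1.** *Let $\gamma,\beta\in(0,1)$, $r>0$ and $k\ge2$. Let $\mathcal C$ be a $(k,9r)$-locally small set of distributions. Call a probability vector on $\mathcal C$ tight if its support has $\mathrm{TV}$-diameter at most $r$.*

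*There are $\ell=\Theta(\gamma^{-2}\log k)$, $T=O(\gamma^{-2}\ell^3\log(2/\beta))$, and a map $\mathrm{AGG}$ from $\mathcal C^T$ to distributions with the following property. For every tight $w$ there is a list $\mathcal L(w)$ of size $O(\ell\log\ell)$ such that:*

1. *if $Y_1,\dots,Y_T$ are drawn independently from $w$, then $\mathrm{AGG}(Y_1,\dots,Y_T)\in\mathcal L(w)$ with probability at least $1-\beta$;*
2. *for every $G\in\mathcal L(w)$ and every distribution $P$,*
$$\mathrm{TV}(G,P)\le(1+\gamma)\,\mathbb E_{Y\sim w}\mathrm{TV}(Y,P)+\gamma r .$$

*Proof.* Let $s=\lceil3600/\gamma^2\rceil$ and $u=\sqrt{r/s}$. The sites are the points $\frac1s\sum_{i=1}^s\phi(H_i)$, where $H_1,\dots,H_s\in\mathcal C$ are pairwise within $\mathrm{TV}$ distance $r$. We check the hypotheses of Theorem 3.1 with distances measured in units of $u$.

A tight $w$ has $\mathrm{Var}(w)\le r/2$. So the average of $s$ independent draws from $w$ has expected squared distance at most $u^2$ from $\bar w$ (Maurey's argument). Hence $\bar w$ is within $u$ of a site, that is, $\bar w\in\mathcal K$.

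Suppose sites $a,a'$ are within $60u\le\sqrt r$ of each other. Each site is within $\sqrt r$ of each of its constituents. So every constituent of $a'$ is within Hilbert distance $3\sqrt r$, and thus $\mathrm{TV}$ distance $9r$, of a fixed constituent of $a$. This leaves at most $k^s$ choices for $a'$. Theorem 3.1 therefore applies with $\ell=\ln(1+k^s)$.

For each site $c$, fix a vector $v^c$ of minimum variance among the tight vectors $v$ with $\|\bar v-c\|\le15u$. This set is nonempty. It is also compact, since the preceding argument confines all the supports to one finite set. Define the mixture $G_c=\sum_Hv^c_H\,H$.

If the empirical distribution of $Y_1,\dots,Y_T$ is tight, $\mathrm{AGG}$ computes $\hat x=\frac1T\sum_t\phi(Y_t)\in\mathcal K$ and returns $G_{\mathrm{round}(\hat x)}$. Otherwise it returns a fixed distribution. Define
$$\mathcal L(w)=\{G_{\mathrm{round}(x)}:x\in\mathcal K\cap B(\bar w,\tau u)\}.$$
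This list has size $O(\ell\log\ell)$ by Theorem 3.1.

We have $\mathbb E\|\hat x-\bar w\|\le\sqrt{r/T}$, and changing one draw changes this norm by at most $\sqrt r/T$. By the bounded differences inequality, $\|\hat x-\bar w\|\le\tau u$ with probability at least $1-\beta$ for some $T=O(s\tau^{-2}\log(2/\beta))$. This proves the first claim.

For the second claim, let $c=\mathrm{round}(x)$ with $x\in\mathcal K\cap B(\bar w,\tau u)$. Then $\|c-\bar w\|\le15u$, so $w$ is feasible in the definition of $v^c$. Hence $\mathrm{Var}(v^c)\le\mathrm{Var}(w)$ and $\|\bar v^c-\bar w\|\le30u$. By (1),
$$\begin{aligned}\mathrm{TV}(G_c,P)&\le\big(\|\bar w-\phi(P)\|+30u\big)^2+\mathrm{Var}(w)\\&\le(1+\gamma)\,\mathbb E_{Y\sim w}\mathrm{TV}(Y,P)+(1+1/\gamma)\,900u^2 .\end{aligned}$$
The last term is at most $\gamma r/2$. ∎

### 4.2 Learning at an Unknown Scale

The spread of an agnostic learner's outputs depends on $\mathrm{OPT}$, which is unknown. We estimate the spread directly, at the cost of doubling the list size.

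**Theorem 4.2.** *Let $\alpha,\beta,\gamma\in(0,1)$ and $D\ge1$. Suppose $\mathcal H$ has local dimension at most $D$ on $[\alpha/2,r_0]$, and has a proper $C$-agnostic learner with sample complexity $n(\cdot,\cdot)$. There is an $(L,\beta)$-list replicable algorithm with*
$$L=O(\ell\log\ell),\qquad\ell=\Theta\big(D\gamma^{-2}\log(2/\gamma)\big).$$
*It uses $N\cdot n(\alpha,\beta/(20N))$ samples, where*
$$N=\tilde O\Big(\big(\gamma^{-2}\ell^3+\log^2(2/\alpha)\big)\log^2(2/\beta)\Big).$$
*Whenever $\eta:=C\cdot\mathrm{OPT}+\alpha\le r_0/288$, its error is at most $(1+\gamma)\eta+\alpha$.*

Put $\gamma'=\gamma/42$, $k=2^{D\lceil\log_2(144/\gamma')\rceil}$ and $I=\lceil\log_2(1/\alpha)\rceil$. For $0\le i\le I$, let
$$\rho_i=2^i\alpha,\qquad\theta_i=0.85-\frac{i}{10I}.$$
Take $T$ from Lemma 4.1 with parameters $k,\gamma',\beta/3$, and let $b=\lceil13\ln(6T/\beta)\rceil$. A *run* is a call to the given learner on fresh samples with failure probability $\beta/(20N)$, where $N$ bounds the total number of runs. Let $f(\rho)$ be the probability that two independent runs are within distance $\rho$.

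> **Algorithm 1.**
> 1. From $O(I^2\log(2I/\beta))$ pairs of runs, compute empirical estimates $\hat f(\rho_i)$. Let $r=\rho_i$ for the first $i$ with $\hat f(\rho_i)\ge\theta_i$.
> 2. If $72r>r_0$, return a fixed member of $\mathcal H$.
> 3. Let $\xi=\max\{\alpha,\gamma'r\}$. Let $\mathcal C$ be a $(k,72r)$-locally small $\xi$-cover of $\mathcal H$, fixed in advance for this value of $r$.
> 4. For $t=1,\dots,T$, make $b$ runs. Select the first that is within $2r$ of more than half of them, or the first run if there is none. Let $Y_t\in\mathcal C$ be the first cover element within $\xi$ of the selected run.
> 5. Return $\mathrm{AGG}(Y_1,\dots,Y_T)$, with diameter parameter $8r$.

*Proof of Theorem 4.2.* Step 1 always selects a scale, because $\rho_I\ge1$. The cover in Step 3 exists by Lemma 2.4.

*The scale.* By Hoeffding's inequality, with probability at least $1-\beta/3$ all estimates have error less than $1/(20I)$. We condition on this event.

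The sequence $f(\rho_i)-\theta_i$ increases by at least $1/(10I)$ at each step. So at most one of its terms has absolute value below $1/(20I)$, and the test in Step 1 has a determined outcome at every other index. Hence $r$ takes one of at most two values, which depend only on $P$.

Each of these values satisfies $f(r)>0.7$. Also, $f(\rho)\ge0.95^2>0.9$ for all $\rho\ge\min\{2\eta,1\}$, so the test passes at any such scale. Since $\eta\ge\alpha$, this gives $r\le4\eta$.

*The list.* Fix one of the two values of $r$. If Step 2 applies, it contributes a single output. Otherwise, since $f(r)>0.7$, there is a distribution $Q$ such that a run is within $r$ of $Q$ with probability at least $0.7$. Fix such a $Q$.

With probability at least $1-e^{-0.08b}$, more than half of $b$ runs are within $r$ of $Q$. In that case Step 4 selects a run within $3r$ of $Q$. Call $Y_t$ *good* if
$$\mathrm{TV}(Y_t,Q)\le4r\quad\text{and}\quad\mathrm{TV}(Y_t,P)\le\eta+\xi .$$
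Since $\xi\le r$, all the $Y_t$ are good except with probability $Te^{-0.08b}+\beta/20\le\beta/3$.

Let $w$ be the law of $Y_1$ conditioned on being good. Its support has diameter at most $8r$. Conditioned on all being good, the $Y_t$ are independent draws from $w$. By Lemma 4.1, the output then lies in $\mathcal L(w)$ except with probability $\beta/3$. We take $\mathcal L(P)$ to be the union of the lists for the two values of $r$.

*The error.* If $\eta\le r_0/288$, then $72r\le r_0$ and Step 2 does not apply. We have $r\le4\eta$, $\xi\le\alpha+4\gamma'\eta$ and $\alpha\le\eta$. So every list member has error at most
$$(1+\gamma')(\eta+\xi)+8\gamma'r\le\eta+\alpha+42\gamma'\eta=(1+\gamma)\eta+\alpha.\qquad∎$$

**Remark 4.3.** If $\eta>r_0/288$, the error is trivially below $288\eta/r_0$. For constant $r_0$, the algorithm is thus $O(C)$-agnostic for every $P$. Its output $G$ is a mixture of members of $\mathcal H$. Replacing $G$ by a fixed, nearly closest member of $\mathcal H$ makes it proper. This keeps the list size and gives error at most $2\,\mathrm{TV}(G,P)+\mathrm{OPT}+\alpha$.

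### 4.3 Learning Gaussians

**Corollary 4.4.** *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal H$ be any family of nonsingular Gaussians on $\mathbb R^d$, and let $\alpha\le c$. There is an $(O(d^2\log(2d)),\beta)$-list replicable algorithm that uses $\mathrm{poly}(d,1/\alpha,\log(1/\beta))$ samples and has error at most $3.01\,\mathrm{OPT}+\alpha$ whenever $\mathrm{OPT}\le c$.*

*Proof.* The minimum distance estimate is a proper 3-agnostic learner for $\mathcal H$ with $O((d^2+\log(1/\beta))/\alpha^2)$ samples [DL01]. It remains to bound the local dimension.

By affine invariance, we may assume that the ball to be covered is centered at $\mathcal N(0,I)$. By Fact A.5, a ball of small constant radius contains only Gaussians with $\|\mu\|_2,\|\Sigma-I\|_F\le1/2$. On this region, $\mathrm{TV}$ is within constant factors of $\max\{\|\mu-\mu'\|_2,\|\Sigma-\Sigma'\|_F\}$. A volume argument then bounds any $\rho/2$-separated subset of a ball of radius $\rho$ by $2^{O(d^2)}$. So $D=O(d^2)$ at all scales below a constant. Apply Theorem 4.2 with $\gamma=1/300$ and accuracy $\alpha/3$. ∎

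## 5 List Replicable Hypothesis Selection

For a finite class, one global embedding can replace the local construction of Section 3.

**Theorem 5.1.** *Let $\mathcal H=\{H_1,\dots,H_m\}$ with $m\ge2$, and let $\alpha,\beta,\gamma\in(0,1)$. There is an $(O(\gamma^{-2}\log m),\beta)$-list replicable algorithm with error at most $(2+\gamma)\mathrm{OPT}+\alpha$ for every $P$. There is also a proper one with error at most $(3+\gamma)\mathrm{OPT}+\alpha$. Both use $\mathrm{poly}(\log m,1/\alpha,1/\gamma,\log(1/\beta))$ samples.*

We need three ingredients. The first is a version in expectation of the approach of [BKM19, BBK+21], and the second is due to [DPVV23]. Both are proved in Appendix B.

**Lemma 5.2.** *There is an algorithm with finitely many possible outputs that takes $n$ samples from any $P$ and returns a distribution $Q$ satisfying*
$$\mathbb E\,\mathrm{TV}(Q,H_i)\le\mathrm{TV}(P,H_i)+\sqrt{2\ln(m)/n}\qquad\text{for all }i .$$

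**Lemma 5.3.** *The mean of a random vector in $[-2,2]^J$ can be estimated $(J+1,\beta)$-list replicably from $O(J^2\epsilon^{-2}\log(2J/\beta))$ draws. Every list member is within $\epsilon$ of the mean in $\ell_\infty$.*

**Theorem 5.4** ([NN19]). *For any $m\ge2$ points $x_1,\dots,x_m\in\mathbb R^d$ and $\epsilon\in(0,1)$, there is $f:\mathbb R^d\to\mathbb R^J$ with $J=O(\epsilon^{-2}\log m)$ such that, for all $i$ and all $y\in\mathbb R^d$,*
$$\|y-x_i\|\le\|f(y)-f(x_i)\|\le(1+\epsilon)\|y-x_i\| .$$

*Proof of Theorem 5.1.* Represent $\phi(Q)$ by its projection onto the span of the $\phi(H_i)$, together with its distance from that span. This finite-dimensional representation preserves the distance to every $\phi(H_i)$. Theorem 5.4 with $\epsilon=\gamma/6$ then gives a map $f$ from distributions to $\mathbb R^J$, with $J=O(\gamma^{-2}\log m)$, such that
$$\mathrm{TV}(Q,H_i)\le\|f(Q)-f(H_i)\|^2\le(1+\gamma/2)\,\mathrm{TV}(Q,H_i).\tag{6}$$

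Translate so that $f(H_1)=0$. Then $a(Q)=(f(Q),\|f(Q)\|^2)$ lies in $[-2,2]^{J+1}$. The middle term of (6) equals $\Lambda_i(a(Q))$, where
$$\Lambda_i(y,t)=t-2\langle y,f(H_i)\rangle+\|f(H_i)\|^2 .$$
Each $\Lambda_i$ is affine and $4\sqrt J$-Lipschitz in $\ell_\infty$.

Let $\alpha'=\alpha/8$, and let $Q$ be the output of Lemma 5.2 with additive error $\alpha'$. Write $\bar a=\mathbb E\,a(Q)$, and let $\bar Q=\mathbb E\,Q$ be the average output. Taking expectations in (6) and using convexity of $\mathrm{TV}$,
$$\mathrm{TV}(\bar Q,H_i)\le\Lambda_i(\bar a)\le(1+\gamma/2)\big(\mathrm{TV}(P,H_i)+\alpha'\big).$$

Apply Lemma 5.3 to independent copies of $a(Q)$, with $\epsilon=\alpha'/(4\sqrt J)$. With probability at least $1-\beta$, the estimate $\hat a$ lies in a list of size $J+2$. For each $\hat a$ in this list, the numbers $v_i=\Lambda_i(\hat a)+\alpha'$ satisfy
$$\mathrm{TV}(\bar Q,H_i)\le v_i\le(1+\gamma/2)\,\mathrm{TV}(P,H_i)+\alpha/2 .$$
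Both algorithms return a fixed function of $\hat a$, so they have list size at most $J+2$. Let $H_{i^*}$ be a hypothesis closest to $P$.

The first algorithm returns a distribution $G$ with $\mathrm{TV}(G,H_i)\le v_i$ for all $i$. One exists, namely $\bar Q$. Its error is at most $v_{i^*}+\mathrm{OPT}\le(2+\gamma)\mathrm{OPT}+\alpha$.

The proper algorithm returns a hypothesis $H_j$ that minimizes $v_j$. By the triangle inequality through $\bar Q$ and $H_{i^*}$, its error is at most $v_j+v_{i^*}+\mathrm{OPT}\le(3+\gamma)\mathrm{OPT}+\alpha$. ∎

## 6 Lower Bounds

Both results of this section follow from one topological lemma.

**Lemma 6.1.** *Let $\mathcal B$ be the closed unit ball of a norm on $\mathbb R^N$. Let $\theta\mapsto P_\theta$ be $\mathrm{TV}$-continuous on $\mathcal B$, with $\mathrm{TV}(P_\theta,P_{\theta'})\ge2\epsilon$ whenever $\|\theta-\theta'\|>1/2$. If an algorithm with any finite sample size is $\rho$-globally stable with error below $\epsilon$ on this family, then $\rho\le1/(N+1)$.*

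*Proof.* Fix $\rho'<\rho$. For each output $G$, let $U_G$ be the set of $\theta$ such that $\mathrm{TV}(G,P_\theta)<\epsilon$ and $G$ is output with probability greater than $\rho'$. With $n$ samples, output probabilities are $n$-Lipschitz in $\mathrm{TV}$, so $U_G$ is open in $\mathcal B$. These sets cover $\mathcal B$, and each has diameter at most $1/2$.

Choose a finite subcover by nonempty sets, points $\theta_G\in U_G$, and a subordinate partition of unity $(\psi_G)$. The continuous map $g(\theta)=\sum_G\psi_G(\theta)\theta_G$ satisfies $\|g(\theta)-\theta\|\le1/2$. For $\|y\|\le1/2$, the map $\theta\mapsto y+\theta-g(\theta)$ sends $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point, so $y\in g(\mathcal B)$.

Thus $g(\mathcal B)$ has positive volume, and cannot lie in a finite union of convex hulls of at most $N$ points. Some $\theta$ therefore belongs to $N+1$ of the sets $U_G$, which gives $(N+1)\rho'\le1$. Let $\rho'\to\rho$. ∎

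**Theorem 6.2.** *For every $m\ge2$ and $C\ge1$, there is a class of at most $m$ distributions with the following property. Any $(L,\beta)$-list replicable algorithm with error at most $C\cdot\mathrm{OPT}+1/16$ for every $P$ has*
$$L\ge(1-\beta)\frac{\log m}{\log(65C)} .$$

*Proof.* Let $N=\lfloor\log m/\log(65C)\rfloor$. The claim is trivial if $N=0$. For $\theta$ in the unit $\ell_1$ ball of $\mathbb R^N$, let $P_\theta$ put mass $|\theta_i|$ on the point $(i,\operatorname{sign}\theta_i)$, and the remaining mass on one extra point. Then
$$\tfrac12\|\theta-\theta'\|_1\le\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|_1 .$$
The ball contains a $1/(32C)$-net of size at most $(65C)^N\le m$. Let $\mathcal H$ consist of the corresponding distributions. Every $P_\theta$ has $\mathrm{OPT}\le1/(32C)$, so the algorithm's error on $P_\theta$ is below $1/8$. Lemma 6.1 gives $(1-\beta)/L\le1/(N+1)$. ∎

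The lemma also applies to the Gaussians $\mathcal N(\mu/2,I+E/2)$, where $E$ is symmetric and $\max\{\|\mu\|_2,\|E\|_F\}\le1$. With Fact A.5, it shows that learning all Gaussians to small constant error needs list size $\Omega(d^2)$.

**Theorem 6.3.** *There is a class $\mathcal H$ with the following two properties.*

1. *For all $\alpha,\beta\in(0,1)$, every $P\in\mathcal H$ can be learned to error $\alpha$ with probability $1-\beta$ from $\lceil(4/\alpha)\ln(1/\beta)\rceil$ samples.*
2. *For every $\rho>0$, no algorithm is $\rho$-globally stable with error below $1/2$ on $\mathcal H$.*

*Proof.* For $N\ge1$, set $\sigma_1=1/4$ and $\sigma_{j+1}=2^{-j}\sigma_j/N$. For $\theta\in[-1,1]^N$, define $P_{N,\theta}$ as follows. Draw a level $j\ge1$ with probability $2^{-j}$, draw $U$ uniformly from $[-1,1]^N$, and output $(N,j,\theta+\sigma_jU)$. Let $\mathcal H$ contain all the $P_{N,\theta}$. Comparing shifted cubes level by level gives
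$$\mathrm{TV}(P_{N,\theta},P_{N,\theta'})\le\sum_{j\ge1}2^{-j}\min\Big\{1,\frac{N\|\theta-\theta'\|_\infty}{2\sigma_j}\Big\}.\tag{7}$$

Let $J=\lceil\log_2(2/\alpha)\rceil$. A sample has level above $J$ with probability $2^{-J}\ge\alpha/4$, so such a sample appears with probability at least $1-\beta$. Clip its vector to $[-1,1]^N$ to obtain $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\sigma_{J+1}$. By (7), the error of $P_{N,\hat\theta}$ is at most $2^{-J-1}+2^{-J}\le\alpha$.

For fixed $N$, inequality (7) also shows that $\theta\mapsto P_{N,\theta}$ is continuous. If $\|\theta-\theta'\|_\infty>1/2$, the two distributions have disjoint supports. Lemma 6.1 with $\epsilon=1/2$ gives $\rho\le1/(N+1)$ for every $N$. ∎

## 7 Conclusion

The worst-case list size for density estimation is nearly linear in the local dimension of the class, and it cannot be bounded in terms of sample complexity. For infinite classes, a factor of $\log D$ separates our upper and lower bounds. We have not determined the best dependence on $\gamma$ or the smallest possible sample overhead. The algorithms are also not computationally efficient in general, and it would be useful to find classes on which the flattening map can be evaluated quickly.

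## A Useful Facts

**Fact A.1** (Donsker–Varadhan). *For probability vectors $\pi,\pi'$ and real numbers $f_c$,*
$$\sum_c\pi'_cf_c\le\mathrm{KL}(\pi'\|\pi)+\ln\sum_c\pi_ce^{f_c}.$$

**Fact A.2** (Sudakov). *Let $g$ be a standard Gaussian vector in $\mathbb R^d$. If $A\subset\mathbb R^d$ satisfies $\mathbb E\sup_{a\in A}\langle g,a\rangle\le W$, then $A$ is covered by $\exp(O(W^2/\epsilon^2))$ balls of radius $\epsilon$. The implied constant is absolute.*

**Fact A.3** (Lovász local lemma). *Consider finitely many events, each of probability at most $1/(ek)$. Suppose each is mutually independent of all but at most $k-1$ of the others. Then with positive probability none of them occurs.*

**Lemma A.4** ([MPVX15]). *Let $Y_i=u_i+\zeta_i$ for finitely many $i$, where the $u_i$ are fixed and the $\zeta_i$ are independent exponentials with rate $\lambda$. The probability that more than $L$ of the $Y_i$ are within $t$ of their maximum is at most $(\lambda t)^L$.*

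*Proof.* We may assume that there are more than $L$ variables. Condition on the set $A$ of indices of the $L$ largest, and on the values of all the others. Let $M$ be the largest of those other values. By memorylessness, the $Y_i$ with $i\in A$ are independent, and each is distributed as $\max\{u_i,M\}$ plus an exponential with rate $\lambda$. The event in question requires all of them to be at most $M+t$. This has probability at most $(1-e^{-\lambda t})^L\le(\lambda t)^L$. ∎

**Fact A.5** ([DMR18, AAL23]). *For positive definite $\Sigma$ and $\Sigma'$, the distance $\mathrm{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))$ is within absolute constant factors of*
$$\min\Big\{1,\ \max\big\{\|\Sigma^{-1/2}(\mu-\mu')\|_2,\ \|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}\Big\}.$$

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.2

Let $h_1,\dots,h_m$ be everywhere finite densities of the hypotheses with respect to $\sum_iH_i$. Fix a probability vector $\lambda$ on $\{1,\dots,m\}$ with positive entries. We first construct a distribution $Q_\lambda$ and functions $f_i$ with values in $[0,1]$ such that
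$$\mathrm{TV}(Q_\lambda,H_i)=\mathbb E_{Q_\lambda}f_i-\mathbb E_{H_i}f_i\ \text{ for all }i,\qquad\sum_i\lambda_if_i\ \text{ is constant}.\tag{8}$$

Let $0=\theta_0<\theta_1<\dots<\theta_K=1$ be the subset sums of $\lambda$. For $j\ge1$, define the weighted quantile
$$q_j(x)=\min\big\{v:\lambda\{i:h_i(x)\le v\}\ge\theta_j\big\}.$$
These functions are nondecreasing in $j$, with $q_1=\min_ih_i$ and $q_K=\max_ih_i$. So $\int q_j\le1\le\int q_{j+1}$ for some $j<K$. Let the density $q$ of $Q_\lambda$ be a convex combination of $q_j$ and $q_{j+1}$ with integral 1.

The quantity $\lambda\{i:h_i(x)<q_{j+1}(x)\}$ is a subset sum smaller than $\theta_{j+1}$, so it is at most $\theta_j$. Hence, for every $x$,
$$\lambda\{i:h_i(x)<q(x)\}\le\theta_j\le\lambda\{i:h_i(x)\le q(x)\}.$$
Set $f_i(x)=1$ if $h_i(x)<q(x)$, and $f_i(x)=0$ if $h_i(x)>q(x)$. Give the tied indices a common value in $[0,1]$ that makes $\sum_i\lambda_if_i(x)=\theta_j$. This proves (8).

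Now run exponential weights for $n$ rounds. In round $t$, the current weights $\lambda_t$ give $Q_t$ and $f_{t,i}$ as above. On the sample $X_t$, index $i$ receives the gain
$$g_{t,i}=\mathbb E_{Q_t}f_{t,i}-f_{t,i}(X_t)\in[-1,1].$$
By (8), $\sum_i\lambda_{t,i}g_{t,i}=0$. The standard regret bound for exponential weights therefore gives $\sum_tg_{t,i}\le\sqrt{2n\ln m}$ for every $i$.

Conditioned on the past, (8) and the inequality $\mathbb E_Pf_{t,i}-\mathbb E_{H_i}f_{t,i}\le\mathrm{TV}(P,H_i)$ show that the expectation of $g_{t,i}$ is at least $\mathrm{TV}(Q_t,H_i)-\mathrm{TV}(P,H_i)$. By convexity, $Q=\frac1n\sum_tQ_t$ satisfies the claimed bound. Each $f_{t,i}$ takes finitely many values, so there are finitely many possible outputs. ∎

### B.2 Proof of Lemma 5.3

Consider $J+1$ cubic grids of side $\epsilon$, where grid $j\in\{0,\dots,J\}$ is shifted by $j\epsilon/(J+1)$ in every coordinate. Let $\kappa=\epsilon/(2J+2)$. Each coordinate of the empirical mean is at distance less than $\kappa$ from the walls of at most one grid. So in some grid, the empirical mean is at distance at least $\kappa$ from all walls. Return the center of its cell in the first such grid.

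By Hoeffding's inequality, with probability at least $1-\beta$ the empirical mean has $\ell_\infty$ error less than $\kappa$. The chosen cell then contains the true mean in its interior. Each of the $J+1$ grids has at most one such cell, and its center is within $\epsilon$ of the true mean. ∎
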